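\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RC}{\mathfrak{R}^C}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Generalization of Quantum Generative Adversarial Networks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum generator is trained on finitely many samples but judged on its whole output distribution. The main theorem of Du, Tu, Wu, Yuan, and Tao bounds the resulting error for quantum generative adversarial networks (QGANs) with the maximum mean discrepancy loss. We show that the theorem is false as printed: its circuit-dependent term cannot decay as $1/n$ in the number $n$ of generated samples. We then prove it with $1/\sqrt n$ in that term, in under a page, using one finite net and the bounded differences inequality. The bound no longer involves the number of qudits or the encoding circuit. For two-qubit gates, our counterexample matches it up to a logarithmic factor. The same argument recovers the printed inequality for normalized linear and polynomial kernels at confidence $1-1/e$ or higher, where no circuit-dependent term is needed.
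\end{abstract}

\maketitle

\section{Introduction}

Generative learning fits a tunable distribution $\PP_\bt$ to a target $\QQ$ that is known only through examples. Parameterized quantum circuits supply natural candidates for $\PP_\bt$, notably Born machines \cite{liu} and quantum generative adversarial networks (QGANs) \cite{lloyd}. Their likelihoods are rarely accessible, so they are often trained with the maximum mean discrepancy (MMD) \cite{gretton}, which can be estimated from samples.

The \textit{generalization} of MMD training was analyzed for classical generators by Dziugaite, Roy, and Ghahramani \cite{dziugaite}, using Rademacher complexity. When the model distribution is known exactly, short Hilbert-space proofs are available \cite{briol,cherief}. When the model is sampled too, Ni and Huo \cite{ni} obtain a bound from a uniform concentration theorem for nonlinear statistics; it leaves the Gaussian complexity of the generator class to be estimated. On the quantum side, covering numbers of circuits and chaining give bounds for supervised learning \cite{caro,duprl}. Du, Tu, Wu, Yuan, and Tao \cite{du} joined these two lines of work in their Theorem~2, an explicit bound for QGANs. Their proof splits the loss into three parts, symmetrizes U-statistics, applies Dudley's entropy integral, and covers both the Ansatz and the encoded states. Two questions arise. How much of this machinery is necessary? And is the stated rate, whose circuit term decays faster than the one in Ref.~\cite{caro}, correct?

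Here we answer both. The stated rate is not correct, so \textit{the theorem cannot be proved at its printed strength}. With $N_{gt}$ trainable gates on $k$ qudits of dimension $d$, $n$ generated samples, and $m$ real samples, we prove that the error is $\tilde O(d^k\sqrt{N_{gt}/n}+1/\sqrt m)$. We also construct QGANs whose error is $\Omega(\sqrt{N_{gt}/n})$. The upper bound needs no symmetrization, Rademacher or Gaussian complexity, chaining, or cover of the inputs.

The ingredients of the proof are known. Treating MMD as a distance between mean embeddings, controlled by a second moment and bounded differences, follows Refs.~\cite{gretton,briol,cherief}. Discretizing a circuit gate by gate follows Refs.~\cite{barthel,duprl,caro}. A net at a single scale is a textbook device, used for simulated MMD in, e.g., Ref.~\cite{farahi}. Our contributions are to show that these alone suffice, to give the counterexample, and to identify cases in which the printed bound survives.

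Section~\ref{sec:gen} proves the corrected theorem, and Sec.~\ref{sec:over} shows that the correction is forced. Section~\ref{sec:app} applies the proof to settings with stronger guarantees, and Sec.~\ref{sec:dis} concludes.

\section{Generalization of QGAN}\label{sec:gen}

We use the model of Ref.~\cite{du}. A latent variable $z\sim\PP_{\mathcal Z}$ is loaded into an $N$-qudit state $\rho_z$ by a circuit with $N_{ge}\ge1$ parameterized gates. The Ansatz $U(\bt)$, $\bt\in\Theta$, is a product of fixed gates and $N_{gt}\ge1$ trainable gates. Every gate acts on at most $k$ qudits. The generator returns the vector of outcome probabilities,
\begin{equation}
G_\bt(z)=\diag\big(U(\bt)\rho_zU(\bt)^\dagger\big)\in\mathbb R^{d^N},
\end{equation}
and $\PP_\bt$ is the law of $G_\bt(z)$.

Let $\kappa$ be a positive semidefinite kernel on a subset of $\mathbb R^{d^N}$ that contains these outputs and the support of $\QQ$. We assume that $C_2=\sup_x\kappa(x,x)$ is positive and finite, and that $\kappa$ is $C_3$-Lipschitz in each argument for the Euclidean norm, with $C_3>0$. The feature map $\phi(x)=\kappa(x,\cdot)$ satisfies $\langle\phi(x),\phi(y)\rangle=\kappa(x,y)$, and
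\[
\MMD(\PP_\bt\|\QQ)=\big\|\EE\phi(G_\bt(z))-\EE_{y\sim\QQ}\phi(y)\big\|.
\]
Training uses independent samples $z_1,\dots,z_n\sim\PP_{\mathcal Z}$ and $y_1,\dots,y_m\sim\QQ$, with $n,m\ge2$. As in the proof in Ref.~\cite{du}, the same latent sample serves every $\bt$. With $x_i=G_\bt(z_i)$, the empirical loss is
\begin{equation}\label{eq:emp}
\mathcal E(\bt)=\frac{\sum_{i\ne i'}\kappa(x_i,x_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}\kappa(y_j,y_{j'})}{m(m-1)}-\frac{2\sum_{i,j}\kappa(x_i,y_j)}{nm}.
\end{equation}

\begin{definition}[Generalization error \cite{dziugaite,du}]
For a minimizer $\hat\bt$ of $\mathcal E$,
\[
\RC=\MMD^2(\PP_{\hat\bt}\|\QQ)-\inf_{\bt\in\Theta}\MMD^2(\PP_\bt\|\QQ).
\]
\end{definition}

Put
\[
h=\frac1n+\frac1m,\qquad A_\delta=8C_2\sqrt{8h\ln\frac1\delta},\qquad C_4=N\ln(441dC_3^2nN_{ge}N_{gt})+1.
\]
Theorem~2 of Ref.~\cite{du} asserts that, with probability at least $1-\delta$,
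\begin{equation}\label{eq:printed}
\RC\le A_\delta+\frac{48}{n-1}+\frac{144\,d^k\sqrt{N_{gt}+N_{ge}}}{n-1}\,C_4 .
\end{equation}
We prove the following in its place.

\begin{thm}\label{thm:main}
For $\delta\in(0,1)$, let
\[
\Gamma=3+2d^k\sqrt{N_{gt}\ln\Big(1+\frac{8nN_{gt}C_3}{C_2}\Big)},\qquad
\epsilon=\frac{\Gamma}{\sqrt n}+\frac1{\sqrt m}+\sqrt{2h\ln\frac1\delta}.
\]
With probability at least $1-\delta$, every minimizer of $\mathcal E$ satisfies
\[
\RC\le C_2\Big(8\epsilon+\frac1{n-1}\Big).
\]
\end{thm}

The proof imports one result.

\begin{lem}[Bounded differences \cite{mcdiarmid}; see the proof of Theorem 6.2 in \cite{blm}]\label{lem:bd}
Let $f$ be a real function of finitely many independent random variables. Suppose that changing the $i$-th variable changes $f$ by at most $c_i$, and put $v=\frac14\sum_ic_i^2$. Then $\EE e^{\lambda(f-\EE f)}\le e^{\lambda^2v/2}$ for all $\lambda>0$.
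\end{lem}

\noindent For such functions $f,f_1,\dots,f_K$ with the same $v$, it follows that
\begin{equation}\label{eq:bd}
\Pr\Big(f>\EE f+\sqrt{2v\ln(1/\delta)}\Big)\le\delta,\qquad
\EE\max_{j\le K}(f_j-\EE f_j)\le\sqrt{2v\ln K}.
\end{equation}
The first bound is Markov's inequality. For the second, Jensen's inequality gives $e^{\lambda\EE\max_j(f_j-\EE f_j)}\le Ke^{\lambda^2v/2}$. In both cases one optimizes $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing $\kappa$ by $C_2$ preserves the minimizers and divides $\RC$ and $C_3$ by $C_2$. So assume $C_2=1$, whence $\|\phi\|\le1$. Define
\[
\mu_\bt=\EE\phi(G_\bt(z)),\quad \hat\mu_\bt=\frac1n\sum_i\phi(G_\bt(z_i)),\quad
\nu=\EE\phi(y),\quad \hat\nu=\frac1m\sum_j\phi(y_j),
\]
and set $X_\bt=\|\hat\mu_\bt-\mu_\bt\|$ and $S=\sup_\bt X_\bt+\|\hat\nu-\nu\|$.

\medskip\noindent\textit{\underline{Reduction to $S$.}}
Restoring the diagonal terms in Eq.~\eqref{eq:emp} gives
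\[
\mathcal E(\bt)=\|\hat\mu_\bt-\hat\nu\|^2-\frac{V_\bt}{n-1}+\text{const},\qquad
V_\bt=\frac1n\sum_i\|\phi(x_i)\|^2-\|\hat\mu_\bt\|^2\in[0,1],
\]
where the constant does not depend on $\bt$. Hence, for every $\bt$,
\begin{equation}\label{eq:basic}
\|\hat\mu_{\hat\bt}-\hat\nu\|^2\le\|\hat\mu_\bt-\hat\nu\|^2+\frac1{n-1}.
\end{equation}
The distances $\|\hat\mu_\bt-\hat\nu\|$ and $\|\mu_\bt-\nu\|$ lie in $[0,2]$ and differ by at most $S$, so their squares differ by at most $4S$. Using this on both sides of Eq.~\eqref{eq:basic} yields $\RC\le8S+1/(n-1)$.

\medskip\noindent\textit{\underline{One net.}}
Identify $\bt$ with its tuple of trainable gates, and norm such tuples by the largest operator norm of an entry. They lie in the unit ball of a real space of dimension at most $2d^{2k}N_{gt}$. Let $\eta=1/(4nN_{gt}C_3)$, and take a maximal set $\Theta_0\subseteq\Theta$ whose points are more than $\eta$ apart. The balls of radius $\eta/2$ around these points are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes,
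\[
|\Theta_0|\le(1+8nN_{gt}C_3)^{2d^{2k}N_{gt}}.
\]
By maximality, each $\bt$ is within $\eta$ of some $\bt'\in\Theta_0$. Replacing one gate at a time gives $\|U(\bt)-U(\bt')\|\le N_{gt}\eta$. For any $z$, put $x=G_\bt(z)$ and $x'=G_{\bt'}(z)$. Since $\rho_z$ has Hilbert--Schmidt norm at most one,
\[
\|x-x'\|\le\|U(\bt)\rho_zU(\bt)^\dagger-U(\bt')\rho_zU(\bt')^\dagger\|_{\HS}\le2N_{gt}\eta,
\]
and therefore
\[
\|\phi(x)-\phi(x')\|^2=\kappa(x,x)-2\kappa(x,x')+\kappa(x',x')\le2C_3\|x-x'\|\le\frac1n .
\]
Thus $X_\bt\le X_{\bt'}+2/\sqrt n$. The same estimates make $X_\bt$ continuous in the gates, so $S$ is measurable.

\medskip\noindent\textit{\underline{Concentration.}}
Variances of independent vectors add, so $\EE X_\bt^2\le1/n$ and $\EE\|\hat\nu-\nu\|^2\le1/m$. Changing one $z_i$ moves each $X_\bt$ by at most $2/n$. The second bound in Eq.~\eqref{eq:bd}, applied on $\Theta_0$ with $v=1/n$, gives
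\begin{equation}\label{eq:sup}
\EE\sup_\bt X_\bt\le\frac{2+1+\sqrt{2\ln|\Theta_0|}}{\sqrt n}\le\frac{\Gamma}{\sqrt n}.
\end{equation}
Changing one $z_i$ or one $y_j$ moves $S$ by at most $2/n$ or $2/m$, respectively. The first bound in Eq.~\eqref{eq:bd}, with $v=h$, now gives $S\le\epsilon$ with probability at least $1-\delta$.
\end{proof}

\noindent Three features of the proof are worth noting. First, the approximation by the net holds for all inputs at once, which is why $N_{ge}$ and the prior disappear. Second, taking the diagonal contracts the Hilbert--Schmidt norm, which is why $N$ disappears. Third, only the trainable gates need to be $k$-local. For instance, a hardware-efficient Ansatz with $L$ layers and $3NL$ trainable single-qubit rotations has $\Gamma=\tilde O(\sqrt{NL})$.

The next corollary puts the theorem in the form of Eq.~\eqref{eq:printed}.

\begin{coro}\label{cor:form}
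Let $\delta\le1/e$. With probability at least $1-\delta$,
\begin{equation}\label{eq:form}
\RC\le A_\delta+\frac{C_2}{n-1}+\frac{8C_2(\Gamma-1)}{\sqrt n}.
\end{equation}
If $C_2\le1\le C_3$, the last term is at most $32d^k\sqrt{N_{gt}C_4/n}$. In that case Eq.~\eqref{eq:printed} holds, with all its constants, once its last denominator $n-1$ is replaced by $\sqrt{n-1}$.
\end{coro}

\begin{proof}[Proof of Corollary \ref{cor:form}]
We have $1/\sqrt n+1/\sqrt m\le\sqrt{2h}\le\sqrt{2h\ln(1/\delta)}$ and $A_\delta=16C_2\sqrt{2h\ln(1/\delta)}$, which give Eq.~\eqref{eq:form}. Now let $C_2\le1\le C_3$ and $u=8nN_{gt}C_3$. By concavity, $C_2^2\ln(1+u/C_2)\le\ln(1+u)\le C_4$. Since $C_4\ge1$, we get $8C_2(\Gamma-1)\le16+16d^k\sqrt{N_{gt}C_4}\le32d^k\sqrt{N_{gt}C_4}$.
\end{proof}

\textbf{Remark.} Theorem~\ref{thm:main} holds for all $\delta$, $C_2$, and $C_3$. The side conditions in Corollary~\ref{cor:form} come from the shape of Eq.~\eqref{eq:printed}, and SM~B shows that none of them can simply be dropped.

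\section{Overfitting of QGAN}\label{sec:over}

We now show that the denominator $\sqrt n$ is necessary. The example uses the Gaussian kernel $\kappa(x,y)=e^{-\|x-y\|^2}$, for which one may take $C_2=C_3=1$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $r,b\ge1$ there are an atomless target $\QQ$ and a QGAN with
\[
d=k=2,\quad N=b+3,\quad N_{ge}=b+1,\quad N_{gt}=2^b,\quad \Theta=[0,2\pi]^{N_{gt}},
\]
such that, for the Gaussian kernel, $n=m=rN_{gt}$, and each fixed $r$,
\[
\lim_{b\to\infty}\Pr\Big(\text{every minimizer of $\mathcal E$ has }\RC\ge c\sqrt{N_{gt}/n}\Big)=1 .
\]
\end{thm}

\noindent The complete proof is in SM~A. It realizes in a circuit the biased-coin construction of classical learning theory \cite{devroye}. The latent variable picks one of $N_{gt}$ coins and tosses it, and each trainable gate bets on one coin. Training makes each gate follow the majority of the observed tosses. With about $r$ tosses per coin and a bias of order $1/\sqrt r$, a constant fraction of the bets are wrong.

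Take $r=1$ and fix any $\delta\in(0,1)$. The right-hand side of Eq.~\eqref{eq:printed} is then $O((\ln n)^2/\sqrt n)$, whereas $\RC\ge c$ with probability tending to one. So Eq.~\eqref{eq:printed} is false. For every $r$, Theorem~\ref{thm:main} bounds the same error by $O(\sqrt{N_{gt}\ln n/n})$, and is therefore tight on this family up to a factor $O(\sqrt{\ln n})$.

\textbf{Remark.} The discrepancy arises in SM~D of Ref.~\cite{du}. Rademacher complexity is defined there with the normalization $1/\sqrt n$, and the symmetrization lemma supplies the remaining factor of order $1/\sqrt n$. Dudley's bound is then quoted with the prefactor $12/\sqrt n$, which belongs to the normalization $1/n$. One factor $1/\sqrt n$ is thus counted twice.

\section{Applications with stronger guarantees}\label{sec:app}

\subsection{Cases in which the printed bound holds}

A circuit acts linearly on its input state, a fact that underlies the kernel view of quantum models \cite{huang}. For linear and polynomial kernels, this makes even the net unnecessary.

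\begin{coro}\label{cor:printed}
Let $\delta\le1/e$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\kappa(x,y)=\sum_{\ell\ge0}\gamma_\ell\langle x,y\rangle^\ell$ with all $\gamma_\ell\ge0$, on a domain containing the probability simplex;
\item[(b)] $n\ge6\Gamma^2m$.
\end{enumerate}
Then $\RC\le A_\delta+C_2/(n-1)$ with probability at least $1-\delta$. If also $C_2\le1\le C_3$, Eq.~\eqref{eq:printed} holds as printed.
\end{coro}

\begin{proof}[Proof of Corollary \ref{cor:printed}]
(a) Normalize $C_2=1$. Evaluating $\kappa$ at a vertex of the simplex gives $\sum_\ell\gamma_\ell\le1$. The operator $M_\ell=\frac1n\sum_i\rho_{z_i}^{\otimes\ell}-\EE\rho_z^{\otimes\ell}$ satisfies $\EE\|M_\ell\|_{\HS}^2\le1/n$. Since $\langle x,y\rangle^\ell=\langle x^{\otimes\ell},y^{\otimes\ell}\rangle$,
\[
X_\bt^2=\sum_\ell\gamma_\ell\big\|\diag\big(U(\bt)^{\otimes\ell}M_\ell\,(U(\bt)^\dagger)^{\otimes\ell}\big)\big\|^2\le\sum_\ell\gamma_\ell\|M_\ell\|_{\HS}^2 .
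\]
The right-hand side does not depend on $\bt$ and has mean at most $1/n$. So Eq.~\eqref{eq:sup}, and with it Eq.~\eqref{eq:form}, holds with $\Gamma$ replaced by $1$.

(b) Here $\Gamma/\sqrt n+1/\sqrt m\le(1+6^{-1/2})/\sqrt m\le\sqrt{2h}$, so $8C_2\epsilon\le A_\delta$.
\end{proof}

\subsection{Realizable targets}

The applications in Ref.~\cite{du} focus on targets that the model can represent. For these a $1/n$ rate is valid, with a numerator linear in $N_{gt}$.

\begin{coro}\label{cor:real}
If $\inf_\bt\MMD(\PP_\bt\|\QQ)=0$, then $\RC\le C_2\big(4\epsilon^2+2/(n-1)\big)$ with probability at least $1-\delta$.
\end{coro}

\begin{proof}[Proof of Corollary \ref{cor:real}]
Normalize $C_2=1$. The hypothesis gives $\inf_\bt\|\hat\mu_\bt-\hat\nu\|\le S$. By Eq.~\eqref{eq:basic}, $\|\mu_{\hat\bt}-\nu\|\le S+\sqrt{S^2+1/(n-1)}$. Hence $\RC\le4S^2+2/(n-1)$, and $S\le\epsilon$ with probability at least $1-\delta$.
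\end{proof}

\section{Discussions}\label{sec:dis}

The generalization error of a QGAN is governed by how far its empirical mean embedding can stray from the true one. A single net of trainable gates controls this distance at nearly the optimal rate. The qualitative conclusion of Ref.~\cite{du}, that a fixed QGAN generalizes as $n$ and $m$ grow, remains valid. In the worst case, however, $n$ must grow at least in proportion to $N_{gt}$, where the printed bound suggests $\sqrt{N_{gt}}$.

We have not reproved the Born-machine bound, Theorem~1 of Ref.~\cite{du}. It is deduced there from the second inequality in Theorem~1 of Ref.~\cite{briol}, which has no complexity term. Our Theorem~\ref{thm:lower} shows that this inequality cannot hold in general when one latent sample is shared by all parameters. A finite-shot statement for Born machines should therefore specify how the shots at different parameters are drawn. We also leave open whether the factor $d^k$ and the logarithm in Theorem~\ref{thm:main} can be improved.

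\clearpage
\renewcommand{\appendixname}{SM}
\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:lower} (overfitting of QGANs)}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $s=2^b$ and $\beta=1/(2\sqrt r)$, and let $R_Y(\alpha)=e^{-i\alpha Y/2}$.

\medskip\noindent\textit{\underline{The generator.}}
The register consists of $b$ address qubits, a sign qubit, a flag, and an ancilla. The latent variable is $z=(j,\sigma)$. Here $j$ is uniform on $\{0,1\}^b$, and $\sigma\in\{+1,-1\}$ is independent of $j$ with mean $\beta$. The encoding uses $b+1$ gates $R_Y$, with angles $0$ or $\pi$, to prepare the basis state $|j,\sigma,0,0\rangle$. The value $\sigma=-1$ is stored as the bit $1$.

Let $F_j$ flip the ancilla exactly when the address is $j$. It is a product of fixed one- and two-qubit gates \cite{barenco}. For each $j$ in turn, the Ansatz applies $F_j$, then $R_Y(\theta_j)$ on the flag controlled by the ancilla, then $F_j$ again. It ends with a fixed $R_Y(\pi/2)$ on the flag controlled by the sign qubit. There are $s$ trainable two-qubit gates, each with its own parameter. Minimizers of $\mathcal E$ exist by compactness.

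On input $(j,\sigma)$, only the flag ends up changed. It is rotated by $\alpha=\theta_j$ if $\sigma=1$, and by $\alpha=\theta_j+\pi/2$ if $\sigma=-1$. Hence
\[
\|G_\bt(j,\sigma)\|^2=\cos^4\frac\alpha2+\sin^4\frac\alpha2=\frac34-\sigma t_j,\qquad t_j=-\frac14\cos2\theta_j .
\]
The $t_j$ range independently over $[-\frac14,\frac14]$. Define
\[
a_{j,\sigma}=e^{-\|G_\bt(j,\sigma)\|^2}=e^{-3/4+\sigma t_j}\le e^{-1/2}.
\]

\medskip\noindent\textit{\underline{The target.}}
There are $4s\ge8$ basis strings whose ancilla bit is $1$. Let $\QQ$ be uniform on the set of probability vectors $y$ that are supported on these strings and satisfy $\|y\|^2\le1/4$. This set contains a relative neighborhood of the uniform vector on those strings, so $\QQ$ is well defined and atomless. Both $q=\EE e^{-\|y\|^2}$ and its sample average $\hat q$ are at least $e^{-1/4}$. Put $g=e^{-1/4}-e^{-1/2}>0$.

\medskip\noindent\textit{\underline{The two losses.}}
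Outputs for different latent values have disjoint supports, and these are also disjoint from the support of $y$. Therefore
\[
\kappa(G_\bt(z),G_\bt(z'))=a_za_{z'}\quad(z\ne z'),\qquad \kappa(G_\bt(z),y)=a_ze^{-\|y\|^2}.
\]
If $z$ and $z'$ share an address, their kernel value is $1$ or $a_{j,+}a_{j,-}=e^{-3/2}$, regardless of $\bt$. Let $n_{j,\pm}$ count the occurrences of $(j,\pm1)$ in the latent sample, and set
\begin{align*}
w_j&=\tfrac{1+\beta}2a_{j,+}+\tfrac{1-\beta}2a_{j,-}=e^{-3/4}(\cosh t_j+\beta\sinh t_j),\\
\hat w_j&=n_{j,+}a_{j,+}+n_{j,-}a_{j,-}=e^{-3/4}\big[(n_{j,+}+n_{j,-})\cosh t_j+(n_{j,+}-n_{j,-})\sinh t_j\big].
\end{align*}
Then, with constants that do not depend on $\bt$,
\begin{align}
\MMD^2(\PP_\bt\|\QQ)&=\frac1{s^2}\sum_{j\ne j'}w_jw_{j'}-\frac{2q}s\sum_jw_j+\text{const},\label{eq:pop}\\
\mathcal E(\bt)&=\frac1{n(n-1)}\sum_{j\ne j'}\hat w_j\hat w_{j'}-\frac{2\hat q}n\sum_j\hat w_j+\text{const}.\label{eq:train}
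\end{align}

\medskip\noindent\textit{\underline{Training follows the majority.}}
Call an address $j$ \textit{misleading} if $n_{j,-}>n_{j,+}$, and let $B$ be the number of misleading addresses. A misleading $j$ occurs in the sample, so $\sum_{j'\ne j}\hat w_{j'}\le(n-1)e^{-1/2}$. With the other parameters fixed, Eq.~\eqref{eq:train} is thus affine in $\hat w_j$ with slope at most $-2g/n<0$. Every minimizer must therefore maximize $\hat w_j$, which forces $t_j=-1/4$.

Starting from any minimizer, switch these $t_j$ to $+1/4$, one at a time. Each switch raises $w_j$ by $2\beta e^{-3/4}\sinh(1/4)$. Since every $w_{j'}\le e^{-1/2}$, Eq.~\eqref{eq:pop} is affine in $w_j$ with slope at most $-2g/s$. Adding up the decreases in the population loss gives
\begin{equation}\label{eq:B}
\RC\ge c_0\,\beta\,\frac Bs,\qquad c_0=4ge^{-3/4}\sinh\tfrac14>0 .
\end{equation}

\medskip\noindent\textit{\underline{Counting misleading addresses.}}
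Fix $r$ and let $s\to\infty$. The counts $n_{j,\pm}$ are multinomial, with $rs$ trials and cell probabilities $(1\pm\beta)/(2s)$. By the Poisson limit theorem, the four counts of two distinct addresses converge jointly in law to independent Poisson variables with means $r(1\pm\beta)/2$. Let $Z_\pm$ be the limits for one address, and put $p_r=\Pr(Z_->Z_+)>0$. By symmetry among the addresses, $\EE(B/s)\to p_r$ and $\EE[(B/s)^2]\to p_r^2$. Hence $B/s\to p_r$ in probability.

The difference $Z_+-Z_-$ has mean $\sqrt r/2$ and variance $r$. By the central limit theorem for Poisson variables, $p_r$ tends as $r\to\infty$ to the probability that a standard normal variable is below $-1/2$. Thus $p=\inf_{r\ge1}p_r>0$. For each fixed $r$, we have $B/s\ge p/2$ with probability tending to one. Since $\beta=\frac12\sqrt{N_{gt}/n}$, Eq.~\eqref{eq:B} proves the theorem with $c=c_0p/4$.
\end{proof}

\section{The side conditions in Corollary \ref{cor:form}}

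Even with $\sqrt{n-1}$ as its last denominator, Eq.~\eqref{eq:printed} requires some restriction on the scale of the kernel and on $\delta$.

\medskip\textbf{Scale of the kernel.}
Replace $\kappa$ by $\lambda\kappa$, and $C_2,C_3$ by $\lambda C_2,\lambda C_3$. As $\lambda\to0$, we have $C_4\to-\infty$ and the bound becomes negative. As $\lambda\to\infty$, both $\RC$ and $A_\delta$ grow linearly in $\lambda$, while the other terms grow at most logarithmically. The bound would then imply $\RC\le A_\delta$ with probability at least $1-\delta$, contrary to Theorem~\ref{thm:lower}.

\medskip\textbf{Confidence level.}
Take one qubit with the encoding $R_Z(z)|0\rangle$, the Ansatz $R_Y(\theta)$, and the linear kernel on the simplex, so that $C_2=C_3=1$. The output is $(t,1-t)$, with $t\in[0,1]$ freely adjustable. Let the target be $(u,1-u)$ with $u$ uniform on $[0,0.1]\cup[0.9,1]$, and let $m=3$. Training sets $t$ to the sample mean $\bar u$. Two of the three samples lie in the same interval, so $|\bar u-\frac12|\ge0.1$. Thus $\RC=2(\bar u-\frac12)^2\ge0.02$ always. Yet the right-hand side of Eq.~\eqref{eq:printed}, with either denominator, is below $0.02$ when $\delta$ is close to $1$ and $n$ is large.

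\end{document}
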